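# Nonparametric homogeneity tests based on ranks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two independent samples of sizes $n\ge m$ have bounded densities $f$ and $g$ in a Besov ball $B^s_{2,\infty}$ of sufficiently large radius. The minimax rate for testing $f=g$ in $L_2$ distance is known to be $m^{-2s/(4s+1)}$. We prove that the minimax rate among rank tests is
$$m^{-\frac{2s}{4s+1}}\vee\big(mn^{3/2}\big)^{-\frac{s}{(2+\kappa)s+2}} .$$
Here $\kappa=2$ on the real line, $\kappa=1$ on $[0,1]$, and $\kappa=0$ if, in addition, the densities are bounded from below around the interval where they may differ. For $n=m$, all rank tests therefore lose a power of $n$ exactly when $s<3/4$, $s<3/8$ and $s<1/4$, respectively. The lower bound on $[0,1]$ uses Hölder densities built on a random Cantor set. Adaptation to $s$ costs nothing in the second term. For $n=m$ and $s\le 2/(8-\kappa)$, the runs test is a rate optimal rank test.

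**Keywords** Two-sample problem, Rank test, Runs test, Minimax rates, Adaptivity, Random Cantor set.

## 1 Introduction

We observe independent real samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$, $n\ge m$, with densities $f$ and $g$, and we test
$$H_0:f=g\qquad\text{against}\qquad H_1:(f,g)\in\mathcal R,\quad \|f-g\|_2\ge\varepsilon, \tag{1}$$
where $\mathcal R$ is a class of regularity $s>0$. A **rank test** is a possibly randomized test which uses the data only through their ranks in the pooled sample.

Butucea and Tribouley [1] showed that the minimax separation in (1) is of order $m^{-2s/(4s+1)}$ for bounded densities in a Besov ball on the line. They also obtained an adaptive version, with $m/\sqrt{\log\log m}$ in place of $m$. They point out that the probability integral transform, which standardizes goodness-of-fit problems, is unavailable for two samples. The null laws of their wavelet statistics thus depend on the unknown density, and they calibrate them by the bootstrap. Their benchmarks, the Kolmogorov–Smirnov and Cramér–von Mises tests, avoid this problem by using ranks, which are the empirical version of the transform. We determine how far the results of [1] can be strengthened by requiring a rank test.

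Rank tests against general alternatives go back at least to Wald and Wolfowitz [10]; data-driven ones were studied by Janic-Wróblewska and Ledwina [6]. Exact calibration alone does not slow the rate, as shown by Fromont, Laurent and Reynaud-Bouret [4] and by Kim, Balakrishnan and Wasserman [7]. Their conditional and permutation tests, however, use the values of the observations.

The closest work is that of Diakonikolas, Kane and Nikishkin [2]. They consider equal sample sizes, arbitrary distributions and the $\mathcal A_k$ distance, which is the largest $\ell_1$ distance over partitions into $k$ intervals. They show that the sample complexity is of order $k^{4/5}\varepsilon^{-6/5}\vee k^{1/2}\varepsilon^{-2}$. In [3] they improve the first term for discrete histograms by using more than the order. We borrow two ideas from [2]: an oscillation can be hidden from the order unless three observations fall inside it, and the mean of the runs statistic is the energy of a solution of a linear differential equation. With $k=\varepsilon^{-1/s}$, their formula gives our rate on $[0,1]$ for $n=m$, so the upper bound in that case is essentially theirs. Their lower bound imposes no regularity on the alternatives and does not apply to (1).

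We obtain the minimax rate of rank tests, up to constants, for all $s>0$, all $n\ge m$ and three nested classes, the largest being that of [1]. Unlike the unrestricted rate, it depends on the larger sample size and on how the densities may vanish. The main new tools are a Cantor construction which makes the lower bound compatible with smoothness, and a multiscale inequality which transfers $L_2$ separation to the scale of ranks.

Section 2 defines the tests. The results are stated in Section 3 and discussed in Section 4. Sections 5 and 6 prove the upper and lower bounds, and the Appendix proves two lemmas used in Section 5.

## 2 Test procedures

Throughout, $h=g-f$ and $F$ is the distribution function of $f$. If $n>m^2/\log^3m$, we discard the excess $X$'s. In this section and in the proofs of the upper bounds we thus have $m\le n\le m^2/\log^3m$.

Put $a=m/4$ and $\nu=n/4$. Draw independent Poisson variables $N_1,N_2,N_3$ with means $a,a,\nu$. The first $N_1$ of the $X$'s receive the sign $-1$ and the first $N_2$ of the $Y$'s the sign $+1$. Denote these signed points by $(Z_i,\xi_i)$. The next $N_3$ of the $X$'s are called markers, and $\Pi(x,y)$ is the number of markers between $x$ and $y$. If there are too few observations, we accept $H_0$. This has probability $O(1/m)$, so the analysis may be carried out as if the samples were unlimited.

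For $1\le\lambda\le\nu/2$, set $\theta=1-\lambda/\nu$ and
$$T_\lambda=\frac1{a^2}\sum_{i\ne j}\xi_i\xi_j\,\theta^{\Pi(Z_i,Z_j)},\qquad \tau_\lambda=\frac1{m\sqrt\lambda},\qquad \hat\tau_\lambda=\frac1{a^2}\Big(\sum_{i\ne j}\theta^{2\Pi(Z_i,Z_j)}\Big)^{1/2}.$$
The rank statistic $T_\lambda$ compares the samples on intervals of probability about $1/\lambda$. Let $\Lambda=bn$. The constants $b\le1/8$ (small) and $t\ge1$ (large) will depend only on the prescribed risk.

**Known smoothness.** Let $\lambda_0<\dots<\lambda_J=\Lambda$ consist of $\Lambda$ and all numbers $2^{-i}\Lambda\ge m^{2/(4s+1)}$, $i\ge1$. The test $D_s$ rejects if
$$T_{\lambda_j}>t_j\tau_{\lambda_j}\ \text{ for some } j,\qquad t_j=t\,\big(1+\min(j,J-j)\big).$$

**Unknown smoothness.** The test $\tilde D$ rejects if $T_\Lambda>t\tau_\Lambda$, or if
$$T_\lambda>t\sqrt{\log\log m}\;(\tau_\lambda+\hat\tau_\lambda)\ \text{ for some }\lambda=2^{-i}\Lambda\ge\log^3m,\ i\ge0 .$$

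**Runs.** The *word* of the data is the sequence of letters $X$, $Y$ read along the ordered pooled sample. For $n=m$, the test $D_{\rm run}$ of [10] rejects if the word has at most $n-t\sqrt n$ runs.

## 3 Theoretical results

### 3.1 Optimality criterion

Fix $0<\gamma<1$. The risk of a test $D$ at separation $\varepsilon$ is
$$\sup_{H_0}P(D=1)+\sup_{H_1}P(D=0).$$
A test **achieves the rate** $r_{n,m}$ if its risk at separation $C^*r_{n,m}$ is at most $\gamma$ for all $n\ge m\ge m_0$. The constants $C^*$ and $m_0$ may depend on $\gamma$ and on the class $\mathcal R$.

### 3.2 Assumptions

Let $\mathcal B(s,R)$ be the set of densities $u\le R$ on $\mathbb R$ whose Fourier transform satisfies
$$\frac1{2\pi}\int_{|\omega|>T}|\hat u(\omega)|^2d\omega\le R^2T^{-2s}\qquad\text{for all }T>0 .$$
Up to the value of the radius, this is the set of bounded densities in a ball of $B^s_{2,\infty}$ used in [1]. We consider three classes.

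- $\mathcal R_2$ consists of all pairs in $\mathcal B(s,R)$.
- $\mathcal R_1$ consists of the pairs in $\mathcal R_2$ supported in $[0,1]$.
- $\mathcal R_0$ consists of the pairs in $\mathcal R_1$ with $f=g$ outside $[1/3,2/3]$ and $f\wedge g\ge1/R$ on $[1/4,3/4]$.

### 3.3 Main results

For $\kappa\in\{0,1,2\}$, put
$$\rho_\kappa=\big(mn^{3/2}\big)^{-\frac s{(2+\kappa)s+2}},\qquad r_\kappa=m^{-\frac{2s}{4s+1}}\vee\rho_\kappa .$$

**Theorem 1** *For all $s,R>0$ and $\kappa\in\{0,1,2\}$, the rank test $D_s$ achieves the rate $r_\kappa$ over $\mathcal R_\kappa$.*

**Theorem 2** *For every $s>0$ there is $R_0(s)$ with the following property. If $R\ge R_0(s)$ and $\kappa\in\{0,1,2\}$, there are $C_*>0$ and $m_0$ such that, for all $n\ge m\ge m_0$, every rank test has risk at least $\gamma$ over $\mathcal R_\kappa$ at separation $C_*r_\kappa$.*

*For $\kappa=0,1$, this remains true if the alternatives are restricted to a sufficiently large $s$-Hölder ball and separated in $L_1$.*

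Since $\|h\|_1\le\|h\|_2$ on $[0,1]$, $r_0$ and $r_1$ are also the rates in total variation. Comparison with [1, Theorem 1] gives the following.

**Corollary 1** *Let $R\ge R_0(s)$. Rank tests can achieve the unrestricted minimax rate $m^{-2s/(4s+1)}$ over $\mathcal R_\kappa$ if and only if $n$ is at least of order $m^{(4\kappa s+6)/(12s+3)}$.*

| Class | $\rho_\kappa$ for $n=m$ | Loss of a power for $n=m$ | Order of $n$ needed for no loss |
|---|---|---|---|
| $\mathcal R_0$ | $n^{-5s/(4s+4)}$ | $s<1/4$ | $m^{2/(4s+1)}$ |
| $\mathcal R_1$ | $n^{-5s/(6s+4)}$ | $s<3/8$ | $m^{(4s+6)/(12s+3)}$ |
| $\mathcal R_2$ | $n^{-5s/(8s+4)}$ | $s<3/4$ | $m^{(8s+6)/(12s+3)}$ |

Table 1: The cost of using ranks

The tests $\tilde D$ and $D_{\rm run}$ do not depend on $s$, $R$ or $\kappa$.

**Theorem 3** *Let $s,R>0$ and $\kappa\in\{0,1,2\}$. Over $\mathcal R_\kappa$:*

*(i) $\tilde D$ achieves the rate $\big(m/\sqrt{\log\log m}\big)^{-2s/(4s+1)}\vee\rho_\kappa$.*

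*(ii) For $n=m$, $D_{\rm run}$ achieves the rate $n^{-1/4}\vee\rho_\kappa$, which equals $r_\kappa$ when $s\le2/(8-\kappa)$.*

## 4 Discussion

The hardest perturbations of size $\varepsilon$ oscillate on cells of length $\varepsilon^{1/s}$. A wavelet test detects them through pairs of observations in a common cell. A rank test needs triples, made of two $Y$'s and one $X$, and it is sensitive only to the probability of a cell. This probability is of order $\varepsilon^{\kappa+1/s}$, because the height of the densities under the perturbation can be lowered to $\varepsilon$ on $[0,1]$ and to $\varepsilon^2$ on the line.

The class $\mathcal R_1$ is the delicate one, since the perturbed region then has probability only $\varepsilon$. If it were an interval, a test could scan for it and discard the noise from the other ranks. Scattering it evenly at the finest scale would make $f$ too rough. A random Cantor set of dimension $\log2/\log3$ avoids both obstacles. Its dimension is above $1/2$, which controls the overlap of two independent copies, and below $2/3$, which allows a $1/2$-Hölder density.

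The first term in Theorem 3(i) is the adaptive rate of [1]. We do not prove here that its iterated logarithm is necessary.

## 5 Proof of the upper bounds

We show that separation forces $ET_\lambda$ to be large at one of the levels, and that $T_\lambda$ concentrates at that level. In this section $c,C$ are positive constants depending at most on $s,R,\gamma$, and $m$ is large. Discarding observations as in Section 2 is harmless: for $n=\lfloor m^2/\log^3m\rfloor$ we have $\rho_\kappa\le(mn^{3/2})^{-s/(4s+2)}\le m^{-2s/(4s+1)}$.

### 5.1 Size of the signal

Let $p$ be $f$ or $(f+g)/2$, with distribution function $F_p$, and define
$$Q_\lambda=\iint e^{-\lambda|F_p(x)-F_p(y)|}h(x)h(y)\,dx\,dy\ \ge0 .$$

**Lemma 1** *There are $c,\varepsilon_0>0$, depending only on $s,R$, such that the following holds. Let $(f,g)\in\mathcal R_\kappa$ and $\|h\|_2\ge\varepsilon$, with $0<\varepsilon\le\varepsilon_0$. For any $\lambda_0>0$, $J\ge0$ and $\lambda_j=2^j\lambda_0$,*
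$$c\le\frac{\lambda_0Q_{\lambda_0}}{\varepsilon^2}+\frac{1_{\{J>0\}}}{\varepsilon^{2+1/s}}\Big(\sum_{j=0}^J\sqrt{Q_{\lambda_j}}\Big)^2+\frac{Q_{\lambda_J}}{\lambda_J\,\varepsilon^{2+\kappa+2/s}} .$$

### 5.2 Moments of the statistics

We take $p=f$, except for the runs test.

**Lemma 2** *There is an absolute constant $C_1$ such that, for all densities $f,g$ and $1\le\lambda\le\nu/2$,*
$$ET_\lambda=Q_\lambda,\qquad \operatorname{Var}T_\lambda\le C_1\Big[\tau_\lambda^{1/2}(Q_\lambda+\tau_\lambda)^{3/2}+\frac\lambda nQ_\lambda^2\Big].$$

By Chebyshev's inequality, we can choose $b$ small and $L\ge2$ large so that, for $1\le\lambda\le\Lambda$,
$$Q_\lambda\ge L\tau_\lambda\quad\Longrightarrow\quad P(T_\lambda\le Q_\lambda/2)\le\gamma/4 . \tag{2}$$

We shall use the Mecke formula and the Poincaré inequality for Poisson processes [8, Chapters 4 and 18]. The latter states that a square integrable functional $W$ of a Poisson process $\Pi$ with intensity measure $\mu$ satisfies
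$$\operatorname{Var}W\le\int E\big[W(\Pi+\delta_z)-W(\Pi)\big]^2\mu(dz). \tag{3}$$

### 5.3 Proof of Theorem 1

Under $H_0$, $T_\lambda$ is centered with variance at most $C_1\tau_\lambda^2$. The first type error is thus at most $C_1\sum_jt_j^{-2}\le4C_1/t^2\le\gamma/4$ for $t$ large.

Let $\|h\|_2\ge\varepsilon=C^*r_\kappa$ with $C^*\ge1$. Suppose that $Q_{\lambda_j}\le Lt_j\tau_{\lambda_j}$ for all $j$. We have $t_0=t_J=t$ and $\sum_j(1+j)^{1/2}2^{-j/4}<\infty$, so Lemma 1 gives
$$c\le\frac{\sqrt{\lambda_0}}{m\varepsilon^2}+\frac{1_{\{J>0\}}}{m\sqrt{\lambda_0}\,\varepsilon^{2+1/s}}+\frac1{mn^{3/2}\varepsilon^{2+\kappa+2/s}} . \tag{4}$$
Now $\lambda_0\le2m^{2/(4s+1)}$, and $\lambda_0\ge m^{2/(4s+1)}$ if $J>0$. Moreover
$$mn^{3/2}\rho_\kappa^{\,2+\kappa+2/s}=1. \tag{5}$$
Each term in (4) is therefore at most $2(C^*)^{-2}$, a contradiction for $C^*$ large. Hence $Q_{\lambda_j}>Lt_j\tau_{\lambda_j}$ for some $j$, and (2) bounds the second type error by $\gamma/4$. ∎

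### 5.4 Proof of Theorem 3

(i) Put $z=2\log\log m$. For a given level, let $M$ be the matrix with entries $\theta^{\Pi(Z_i,Z_j)}1_{\{i\ne j\}}$, so that $\|M\|_F=a^2\hat\tau_\lambda$. As in [4], under $H_0$ the signs are independent and symmetric given all the positions. The Hanson–Wright inequality [9] then bounds by $2e^{-z}$ the conditional probability of
$$\xi^\top M\xi>C\big(\sqrt z\|M\|_F+z\|M\|_{op}\big),$$
with $C$ absolute.

A closed walk in the expansion of $\operatorname{tr}M^4$ visits $k\in\{2,3,4\}$ distinct points. Its weight is at most $\theta^{\Pi(x,y)}$, where $x,y$ are the extreme points visited. Hence $E_0\operatorname{tr}M^4\le C\sum_{k=2}^4m^k\lambda^{1-k}$, and
$$P_0\big(\sqrt z\|M\|_{op}>a^2\tau_\lambda\big)\le Cz^2\Big(\frac\lambda{m^2}+\frac1m+\frac1\lambda\Big)\le\frac{Cz^2}{\log^3m}.$$
There are $O(\log m)$ levels. For $t$ large, the first type error is thus at most $C_1/t^2+o(1)\le\gamma/4$.

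Under the alternative, put $m'=m/\sqrt z$ and let $L'\ge L$ be a large constant. Suppose that $Q_\Lambda\le Lt\tau_\Lambda$ and that $Q_\lambda\le L'\sqrt z\,\tau_\lambda$ at all levels. Apply Lemma 1 to $\Lambda$ and the levels $\lambda\ge m'^{\,2/(4s+1)}$. This gives (4) with $m'$ in place of $m$ in the first two terms, which is impossible when $\varepsilon$ is a large multiple of the announced rate.

If $Q_\Lambda>Lt\tau_\Lambda$, we conclude by (2). Otherwise $Q_\lambda>L'\sqrt z\,\tau_\lambda$ at some level. By (11) in the Appendix and $z/m^2\le\sqrt z\,\tau_\lambda$,
$$zE\hat\tau_\lambda^2\le Cz\big(Q_\lambda/m^2+\tau_\lambda^2\big)\le CQ_\lambda^2/L'.$$
For $L'$ large, the critical value at this level exceeds $Q_\lambda/2$ with probability at most $\gamma/4$, and (2) applies again.

(ii) Let $T$ be the number of equal adjacent letters in the word minus the number of unequal ones. Then $T=2n+1-2\,\#\{\text{runs}\}$. Let $T'$ be the same statistic for independent Poisson($n$) sample sizes.

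Inserting a letter changes the statistic by at most 3. Hence $E|T-T'|\le6\sqrt n$, and $\operatorname{Var}T'\le18n$ by (3). With $p=(f+g)/2$, the Mecke formula gives $ET'=n^2Q_{2n}/2$. Therefore, for all $f,g$,
$$E\,|T-n^2Q_{2n}/2|\le11\sqrt n .$$
For $t$ large, the first type error is at most $\gamma/2$. So is the second type error, unless $Q_{2n}\le Cn^{-3/2}$. In that case Lemma 1, with $J=0$ and $\lambda_0=2n$, gives
$$c\le n^{-1/2}\varepsilon^{-2}+n^{-5/2}\varepsilon^{-2-\kappa-2/s},$$
that is, $\varepsilon\le C(n^{-1/4}\vee\rho_\kappa)$. Finally, for $s\le2/(8-\kappa)$ we have $r_\kappa=\rho_\kappa\ge n^{-1/4}$. ∎

## 6 Proof of the lower bounds

In this section $c\le1/6$ is a small constant, chosen last, and $C$ depends only on $s$.

The bound $m^{-2s/(4s+1)}$ holds for all tests by Ingster's argument [5], which we recall. Take a $C^\infty$ density $f$ supported in $[0,1]$ and equal to 1 on $[1/4,3/4]$. Put $\varepsilon=cm^{-2s/(4s+1)}$ and divide $[1/3,2/3]$ into $K=\lceil\varepsilon^{-1/s}\rceil$ cells. Obtain $g$ by adding on each cell a rescaled copy of a fixed smooth bump of mean zero, with height $\varepsilon$ and an independent random sign. These pairs lie in $\mathcal R_0$ and in an $s$-Hölder ball, and $\|h\|_1$ is of order $\varepsilon$. The mixture satisfies $1+\chi^2\le\exp(Cm^2\varepsilon^4/K)\le\exp(Cc^4)$.

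We may therefore assume that $\rho_\kappa>m^{-2s/(4s+1)}$. Since $n\ge m$, this implies $s<3/(12-4\kappa)<1$. By (5) and $m>\rho_\kappa^{-2-1/(2s)}$, it also implies $n^{3/2}\le\rho_\kappa^{-\kappa-3/(2s)}$, hence $n\le\rho_\kappa^{-\kappa-1/s}$.

Put $\varepsilon=c\rho_\kappa$, so that $\varepsilon^{-\kappa-1/s}\ge6n$. Let $B$ be the power of 3 in $[2n,6n)$, and choose an integer $\ell\ge1$ with
$$\varepsilon^{-\kappa-1/s}\le K:=B\ell\le2\varepsilon^{-\kappa-1/s}.$$
Divide $[0,1]$ into $B$ equal *slots*, and each slot into $\ell$ equal *cells*. Given a set $S$ of slots, $0<\eta\le1/2$, and independent symmetric signs $\sigma_1,\dots,\sigma_K$, define
$$v(u)=\eta\,\sigma_{\lceil Ku\rceil}\sin(2\pi Ku)\ \text{ on the slots of } S,\qquad v=0\ \text{ elsewhere}.$$
Our alternatives are
$$g=f\,(1+v\circ F),\qquad\text{for which}\qquad\|h\|_1=\frac{2\eta}\pi\frac{|S|}B . \tag{6}$$
The variables $F(X_i)$ are uniform and the $F(Y_i)$ have density $1+v$. The law of the ranks does not involve $f$, so **$f$ may depend on $S$**.

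The next two lemmas are proved in Section 6.4. Put $q=m/n$.

**Lemma 3** *Divide $[0,1]$ into $\ell$ cells and let $v(u)=\eta\sigma_{\lceil\ell u\rceil}\sin(2\pi\ell u)$. Consider the word formed by independent Poisson processes of $X$'s and $Y$'s with intensities $1$ and $q(1+v)$. Let $\zeta$ be the $\chi^2$ divergence of its law, averaged over the signs, from its law when $v=0$. Then $\zeta\le Cq^2\eta^4\ell^{-4}$.*

**Lemma 4** *Let $S$ be random and independent of the signs, and let $S'$ be an independent copy. For any rank test, the first type error plus the average second type error under (6) is at least*
$$1-\tfrac12\big(Ee^{\zeta|S\cap S'|}-1\big)^{1/2}-8/m .$$

Lemma 3 and (5) give
$$B\zeta\le Cm^2n^3\eta^4\varepsilon^{4\kappa+4/s}\le Cc^4\,\eta^4\varepsilon^{2\kappa-4}. \tag{7}$$
For each class, Step 1 checks that the pairs belong to the class and are separated by $\varepsilon/5$. Step 2 checks that $Ee^{\zeta|S\cap S'|}\le e^{Cc^4}$. Theorem 2 then follows from Lemma 4 for $c$ small.

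For the regularity of $h$, it suffices to show
$$\|h\|_2\le C\varepsilon,\qquad\|h'\|_2\le C\varepsilon^{1-1/s}. \tag{8}$$
Indeed, the Fourier tail of $h$ is then at most $\|h\|_2^2\wedge T^{-2}\|h'\|_2^2\le C^2T^{-2s}$. If (8) holds in supremum norm, $h$ also lies in a fixed $s$-Hölder ball. We use
$$h'=f'\,(v\circ F)+f^2\,(v'\circ F),\qquad |v'|\le2\pi\eta K,$$
and we write $f_0(x)=(2-4|x-1/2|)_+$.

### 6.1 Proof of Theorem 2 – Densities bounded from below

**Step 1.** Take $f=f_0$, $\eta=\varepsilon$, and let $S$ consist of the slots in $[1/3,2/3]$. Since $F([1/3,2/3])=[2/9,7/9]$, $h$ vanishes outside $[1/3,2/3]$. Also $f\wedge g\ge1/2$ on $[1/4,3/4]$. We have $|h|\le2\varepsilon$ and $|h'|\le C\varepsilon K$, which is (8) in supremum norm. By (6), $\|h\|_2\ge\|h\|_1\ge\varepsilon/5$.

**Step 2.** By (7), $\zeta|S\cap S'|\le B\zeta\le Cc^4$. ∎

### 6.2 Proof of Theorem 2 – Densities on the line

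**Step 1.** Take $f(x)=\varepsilon^2f_0(\varepsilon^2x)$, $\eta=1/2$, and let $S$ contain all slots. Then $\|f\|_2+\|h\|_2\le C\varepsilon$ and $\|f'\|_2+\|h'\|_2\le C\varepsilon^3K$, so both $f$ and $h$ satisfy (8). Since $\|h\|_1=1/\pi$ and the support has length $\varepsilon^{-2}$, we get $\|h\|_2\ge\varepsilon/\pi$.

**Step 2.** Again (7) gives $\zeta|S\cap S'|=B\zeta\le Cc^4$. ∎

### 6.3 Proof of Theorem 2 – Densities on $[0,1]$

Take $\eta=1/2$, and let $d$ be the integer with $\varepsilon\le(2/3)^d<3\varepsilon/2$. Here $s<3/8$, so $\varepsilon\ge cm^{-3/10}$ and $3^d\le\varepsilon^{-3}\le B$ for $m$ large.

Cut $[0,1]$ into thirds and remove one third, chosen uniformly. Repeat this independently in each remaining interval, for $d$ generations in all. This partitions $[0,1]$ into $2^{k-1}$ *gaps* of length $3^{-k}$, $1\le k\le d$, and $2^d$ surviving *leaves* of length $3^{-d}$. Each leaf is a union of slots. Let $S$ be the set of slots in the leaves.

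**Step 1.** To each piece of this partition, of length $\mu$, assign a symmetric triangular function of area $\mu$ and base
$$l=c_03^{-2k/3}\ \text{ for a gap of generation }k,\qquad l=c_02^{-d}\ \text{ for a leaf},$$
where $c_0^{-1}=1+\sum_{k\ge1}2^{k-1}3^{-2k/3}<\infty$. Place the triangles side by side from 0, in the order of the pieces. Their sum $f$ is a density supported in $[0,1]$, and $F$ maps the base of each triangle onto the corresponding piece.

A triangle has $1/2$-Hölder constant at most $C\mu l^{-3/2}$. This equals $Cc_0^{-3/2}$ for a gap, and is smaller for a leaf because $2^{3/2}<3$. The triangles vanish at their endpoints, so $f$ is bounded and $1/2$-Hölder with absolute constants. As $s<1/2$, $f$ has the required regularity.

The function $h$ is supported on the bases of the leaf triangles. There $f\le C\varepsilon$ and
$$|f'|\le C\varepsilon2^d\le C\varepsilon^23^d\le C\varepsilon^2K .$$
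Hence $|h|\le C\varepsilon$ and $|h'|\le C\varepsilon^2K\le C\varepsilon^{1-1/s}$, which is (8) in supremum norm. By (6), $\|h\|_2\ge\|h\|_1\ge\varepsilon/\pi$.

**Step 2.** Let $I_k$ be the number of intervals of generation $k$ which survive in both of two independent constructions, and put $W_k=(3/4)^kI_k$. Given $I_k$, the variable $I_{k+1}$ is a sum of $I_k$ independent variables with values in $\{1,2\}$ and mean $4/3$. By Hoeffding's lemma, for $y\ge0$,
$$E\big[e^{yW_{k+1}}\mid I_k\big]\le\exp\Big\{y\Big(1+\frac y8(3/4)^{k+2}\Big)W_k\Big\}.$$
Start from $y\le1$ at generation $d$ and iterate backwards. As long as the coefficient is at most 2, the product of the factors applied to it is at most
$$\exp\Big\{\tfrac14\sum_{k\ge0}(3/4)^{k+2}\Big\}=e^{9/16}<2.$$
By induction the coefficient never exceeds $2y$. Since $W_0=1$, we obtain $Ee^{yW_d}\le e^{2y}$ for $0\le y\le1$.

Finally, by (7),
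$$\zeta|S\cap S'|=B\zeta\,(4/9)^dW_d\le\tfrac94B\zeta\varepsilon^2W_d\le Cc^4W_d .$$
For $c$ small this yields $Ee^{\zeta|S\cap S'|}\le e^{2Cc^4}$. ∎

### 6.4 Proofs of Lemmas 3 and 4

*Lemma 3.* Condition on the numbers $i$ of $X$'s and $j$ of $Y$'s, whose law does not depend on $v$. The likelihood ratio of the positions is $\mathcal L=E_\sigma\prod_{k\le j}(1+v(Y_k))$. In its expansion the linear terms vanish, so $|\mathcal L-1|\le2^j\eta^2$, and $\mathcal L=1$ if $j\le1$.

Under the null law, condition further on the cell of every point. Then $\mathcal L$ has conditional mean 1, and it is a product over the cells containing at least two $Y$'s. Suppose that none of these cells contains an $X$. The word does not depend on the positions inside these cells, so it is conditionally independent of $\mathcal L$. Such configurations contribute nothing to the difference between the two laws of the word.

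The other configurations have probability at most $ij^2\ell^{-2}$. Given $(i,j)$, the $\ell_1$ distance between the two laws is thus at most $ij^22^j\eta^2\ell^{-2}$. Every word has conditional null probability at least $2^{-i-j}$. Since $q\le1$,
$$\zeta\le\sum_{i\ge1,\,j\ge2}\frac{q^j}{i!\,j!}\,2^{i+j}\big(ij^22^j\eta^2\ell^{-2}\big)^2\le Cq^2\eta^4\ell^{-4}.\qquad∎$$

*Lemma 4.* By exchangeability within each sample, a rank test is equivalent to a randomized function of the word. Consider Poisson processes on $[0,1]$ with intensities $B$ and $qB(1+v)$, and reveal the word of each slot separately. Given $S$, these words are independent. The slots in $S$ have the perturbed law of Lemma 3, and the others have the null law. The divergence of the mixture from the null therefore satisfies
$$1+\chi^2=E(1+\zeta)^{|S\cap S'|}\le Ee^{\zeta|S\cap S'|}.$$

The total counts have means at least $2n$ and $2m$. They are at least $n$ and $m$ except with probability at most $4/m$. Concatenating the words and keeping $n$ letters $X$ and $m$ letters $Y$, chosen uniformly, then produces the word of the original experiment. The total variation distance in that experiment is thus at most $\frac12\sqrt{\chi^2}+8/m$. ∎

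## 7 Appendix. Lemmas for the upper bounds

### 7.1 Proof of Lemma 1

Put $w=(\varepsilon/3R)^{1/s}$, and take $\varepsilon_0\le1$ so small that $w\le1/12$. Write $H(x)=\int_{-\infty}^xh$ and $\Delta u(x)=u(x+w)-u(x)$. The frequencies above $1/w$ contribute at most $4\varepsilon^2/9$ to $\|h\|_2^2$. At the other frequencies, $|2\sin(\omega w/2)/\omega|\ge0.9w$. By Plancherel's identity,
$$\|\Delta H\|_2^2\ge w^2\varepsilon^2/4. \tag{9}$$

Let
$$A_j(x)=\int_{-\infty}^xe^{-\lambda_j(F_p(x)-F_p(y))}h(y)\,dy,\qquad Q_j=Q_{\lambda_j}.$$
Then $A_j(-\infty)=0$ and $A_j'=h-\lambda_jpA_j$ almost everywhere. As in [2], this gives
$$Q_j=2\int A_jh=A_j(+\infty)^2+2\lambda_j\int A_j^2p. \tag{10}$$
We decompose
$$H=U+A_J,\qquad U(x)=\lambda_0\int_{-\infty}^xA_0p+\sum_{j<J}U_j(x),\qquad U_j=A_j-A_{j+1}.$$

**The term $U$.** Since $p\le R$, the Cauchy–Schwarz inequality and (10) give
$$\int\Big(\lambda_0\int_x^{x+w}A_0p\Big)^2dx\le R\lambda_0^2w^2\int A_0^2p\le R\lambda_0w^2Q_0 .$$
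For real $y,y'$ we have $(y-y')^2\le2\big|y|y|-y'|y'|\big|$. Hence $(\Delta U_j(x))^2\le4\int_x^{x+w}|U_jU_j'|$. As $U_j'=p(\lambda_{j+1}A_{j+1}-\lambda_jA_j)$,
$$\|\Delta U_j\|_2^2\le4w\lambda_{j+1}\int(|A_j|+|A_{j+1}|)^2p\le8w(Q_j+Q_{j+1}).$$
By the triangle inequality,
$$\|\Delta U\|_2^2\le C\lambda_0w^2Q_0+Cw\Big(\sum_{j\le J}\sqrt{Q_j}\Big)^2.$$

**The term $A_J$ when $\kappa=0$.** Write $A=A_J$ and $\lambda=\lambda_J$. The function $\Delta H$ vanishes outside $[1/3-w,2/3]$, and
$$\int_{1/3-w}^{2/3}(\Delta A)^2\le4\int_{1/4}^{3/4}A^2\le4R\int A^2p\le 2RQ_J/\lambda .$$

**The term $A_J$ when $\kappa=1,2$.** Let $\varphi(y)=y^2\wedge\lambda|y|^3$ and $\Phi(y)=\operatorname{sign}(y)\varphi(y)$. Then
$$0\le\Phi'(y)\le3(|y|\wedge\lambda y^2),\qquad \varphi(y-y')\le8|\Phi(y)-\Phi(y')|.$$
The last inequality follows from the superadditivity of $\varphi$ on $[0,\infty)$ when $y,y'$ have the same sign, and from $\varphi(2y)\le8\varphi(y)$ otherwise.

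Since $g\ge0$ and $f\le2p$, we have $A'\ge-p(2+\lambda|A|)$. The negative part of $(\Phi\circ A)'$ is thus at most $9\lambda A^2p$. By (10),
$$\int|(\Phi\circ A)'|\le18\lambda\int A^2p+A(+\infty)^2\le9Q_J,\qquad\text{so}\qquad\int\varphi(\Delta A)\le72wQ_J .$$

Put $\delta=w\varepsilon^\kappa/64$. The set $\{|\Delta H|<2\delta\}$ contributes at most $w^2\varepsilon^2/16$ to the left side of (9). For $\kappa=2$ this follows from $\|\Delta H\|_1\le2w$. For $\kappa=1$ it holds because $\Delta H$ is supported in $[-w,1]$.

On the complement, either $|\Delta U|\ge|\Delta H|/2$ or $|\Delta A|\ge|\Delta H|/2\ge\delta$. There we thus have
$$(\Delta H)^2\le4(\Delta U)^2+4\Big(1+\frac1{\lambda\delta}\Big)\varphi(\Delta A).$$

**Conclusion.** In all three cases,
$$c\,w^2\varepsilon^2\le\lambda_0w^2Q_0+w\Big(\sum_{j\le J}\sqrt{Q_j}\Big)^2+\frac{Q_J}{\lambda_J\varepsilon^\kappa}.$$
If $J=0$, the middle term is at most the geometric mean of the other two and can be dropped. Division by $w^2\varepsilon^2$ gives the lemma. ∎

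### 7.2 Proof of Lemma 2

Write $T,Q,\tau$ for $T_\lambda,Q_\lambda,\tau_\lambda$. The constants here are absolute. Since $1\le\lambda\le m^2$ and $n\ge m$, both $m^{-2}$ and $(n\lambda)^{-1}$ are at most $\tau$.

The markers form a Poisson process $\Pi$ of intensity $\nu f$, independent of the signed points. Given $\Pi$, the kernel $k(x,y)=\theta^{\Pi(x,y)}$ is positive semidefinite, with $0\le k\le1$. Moreover $Ek(x,y)=e^{-\lambda|F(x)-F(y)|}$. Put
$$W=\iint k\;h\otimes h,\qquad V=\iint k^2\;(f+g)\otimes(f+g).$$
The Mecke formula gives $E[T\mid\Pi]=W$, hence $ET=Q$. It also gives
$$\operatorname{Var}(T\mid\Pi)=\frac{2V}{a^2}+\frac4a\int\Big(\int k(x,y)h(y)\,dy\Big)^2(f+g)(x)\,dx\le\frac{2V}{a^2}+\frac4a\sqrt V\,W .$$
For the inequality, view $k$ as a positive operator on $L_2(f+g)$, of norm at most $\sqrt V$, and apply it to $h/(f+g)$.

Since $k^2\le k$ and $f+g=h+2f$, we have $V\le2W+8\iint k\,f\otimes f$. Therefore
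$$a^2E\hat\tau_\lambda^2=EV\le2Q+16/\lambda. \tag{11}$$

It remains to bound $\operatorname{Var}W$. Adding a marker at $z$ changes $W$ by $-2(1-\theta)S^-(z)S^+(z)$, where
$$S^-(z)=\int_{-\infty}^zk(x,z)h(x)\,dx,\qquad S^+(z)=\int_z^\infty k(z,y)h(y)\,dy .$$
These two variables are independent.

Let $d_0,\dots,d_{N_3}$ be the integrals of $h$ over the successive intervals cut out by the markers, and put $d_i=0$ for $i>N_3$. Then
$$W=\sum_{i,j}\theta^{|i-j|}d_id_j=(1-\theta^2)\sum_{l\ge0}\Big(\sum_{i\le l}\theta^{l-i}d_i\Big)^2 .$$
For $l<N_3$, the inner sum is the value of $S^-$ at the $(l+1)$-th marker, computed without that marker. Since $\nu(1-\theta^2)\ge\lambda$, the Mecke formula yields
$$\int E\,S^-(z)^2f(z)\,dz\le Q/\lambda .$$

The Cauchy–Schwarz inequality for the kernel $k$ gives $|\int k(z,y)h(y)dy|\le\sqrt W$. Using $|h|\le h+2f$, we get
$$|S^+(z)|\le\sqrt W+2\int k(z,y)f(y)\,dy .$$
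The last integral has second moment at most $\iint_{\mathbb R^2}e^{-\lambda(|u|\vee|u'|)}du\,du'=8/\lambda^2$. Hence $E\,S^+(z)^2\le2Q+64/\lambda^2$, and (3) gives
$$\operatorname{Var}W\le\frac{4\lambda}\nu\,Q\Big(2Q+\frac{64}{\lambda^2}\Big)\le C\Big(\frac\lambda nQ^2+\tau Q\Big).$$

In particular $EW^2\le C(Q+\tau)^2$. By (11), $a^{-2}EV\le C\tau(Q+\tau)$. Consequently
$$\operatorname{Var}T\le\frac{2EV}{a^2}+\frac4a\big(EV\cdot EW^2\big)^{1/2}+\operatorname{Var}W\le C_1\Big[\tau^{1/2}(Q+\tau)^{3/2}+\frac\lambda nQ^2\Big].\qquad∎$$
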